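# The Exact Trade-off between Dimension and Depth in Noisy Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large must the embedding dimension of a graph convolutional network be for it to tell two random graph models apart? We answer this question to first order, for every pair of graphons, when features are bounded and each convolution is perturbed by Gaussian noise. At a fixed noise level, and for large dimension $d\le n^{o(1)}$, the necessary and sufficient depth on $n$-vertex graphs is
$$\Big(1-\frac1\Delta+o(1)\Big)\frac{\log n}{\log d}.$$
Here $\Delta$ is the smallest maximum degree of the 2-core of a graph whose densities in the two graphons differ, with $\Delta=1$ if a tree suffices. Thus, as $d^{\,\mathrm{depth}}$ passes $n^{1/2},n^{2/3},n^{3/4},\dots$, the network goes through infinitely many sharp transitions, from the Weisfeiler–Leman limit to the separation of all graphons. An explicit network attains the threshold. The converse holds for every adaptive algorithm that accesses the graph through such convolutions.

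## 1. Introduction

A graph convolutional network (GCN) keeps a vector of $d$ features at each vertex and updates these vectors in $K$ rounds of neighborhood aggregation. The embedding dimension $d$ and the depth $K$ are the first two quantities that a designer must choose. One would like to know which classification problems each choice makes solvable.

Magner (2021) posed this question for the task of deciding which of two graphons generated a graph, with noise on the output representing limited precision. For deep, norm-constrained networks, that paper found that the set of indistinguishable pairs does not depend on $d$. The norm constraint, however, prevents a network from amplifying a weak signal.

In this work we allow arbitrary weights and let limited precision act in every layer. Dimension then matters, and its effect can be computed exactly. The answer is governed by a single integer attached to the pair of graphons. This integer is a maximum degree, rather than the treewidth that organizes the Weisfeiler–Leman (WL) hierarchy.

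### 1.1. Prior work

The testing framework is due to Magner et al. (2020). Magner (2021) introduced the question of dimension, together with a channel capacity bound showing that $d$ must grow with the number of hypotheses. That bound says nothing about two hypotheses.

Deterministic message passing is limited by the WL test (Xu et al., 2019; Morris et al., 2019). On graphons, this test sees exactly the tree densities (Grebík and Rocha, 2022; Böker et al., 2023). Random features and identifiers overcome the limit (Abboud et al., 2021; Keriven et al., 2021), and Kanatsoulis and Ribeiro (2024) count substructures using moments of filtered random inputs. Our construction shares that idea. Loukas (2020) gives lower bounds on depth times width, and Nerem et al. (2026) give lower bounds on the numbers of random colors and trials. These lower bounds concern specially constructed graphs. We know of no earlier result that determines the required dimension or depth for every pair of graphons.

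**Adaptive matrix queries** Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound the number of rounds needed to recover a planted spike, by showing that information grows at most geometrically. An argument of this kind gives our first threshold, $1/2$. Past that threshold, the responses under both hypotheses can already be far from pure noise, and a different method is needed.

**Graphons, invariants and moments** We refer to Lovász (2012) for graphons. Roberson (2022) showed that homomorphism counts from graphs of bounded degree do not determine a graph, and Cai and Young (2025) characterized the resulting equivalence by invariant theory. Our Theorem 6 is a graphon statement in this tradition; see also Schrijver (2008). It is familiar from Gaussian mixtures that the first unmatched moment controls testing at low signal strength (Wu and Yang, 2020). We also use Lindeberg's replacement method (Chatterjee, 2006).

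### 1.2. Main problem: Distinguishing graphons through noisy convolutions

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample from it, draw independent uniform $x_1,\dots,x_n$, and join each pair $i\ne j$ independently with probability $W(x_i,x_j)$.

We are given graphons $W_0,W_1$, and a graph is sampled from $W_B$ for a uniform bit $B$. The goal is to recover $B$ from the output of a noisy GCN. The network and the test may depend on $W_0,W_1$ and $n$.

### 1.3. Summary of contributions

We prove matching achievability and converse bounds for this problem, with no assumption of smoothness, finite rank or positivity on the graphons. We characterize the parameter $\Delta$ spectrally and show that every threshold occurs among stochastic block models. We then extend the result to graphs with vertex colors and, for regular graphons, to random walk normalization.

The main technical step is the converse. It separates the two roles of a vertex's latent position, which affects both what the vertex receives and what it contributes to the others.

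## 2. Main results

### 2.1. Notation and preliminaries

Let $A$ be the adjacency matrix and $\bar A=A/n$. We write $|\cdot|$ for Euclidean and Frobenius norms. Let $\eta\in(0,1]$ be the noise level, and let $Z_1,Z_2,\dots$ be independent $n\times d$ matrices of independent standard Gaussians. Throughout,
$$s=d/\eta^2 .$$

**Definition 1 (Noisy GCN)** *A noisy GCN of dimension $d$ and depth $K$ starts from $M_0\in[-1,1]^{n\times d}$, independent of the graph, and computes*
$$Y_t=\bar AM_{t-1}+\eta Z_t,\qquad M_t=\sigma\big(Y_t\Theta_t+M_{t-1}\Theta_t'+\mathbf 1\vartheta_t^T\big).$$
*The weights $\Theta_t,\Theta'_t\in\mathbb R^{d\times d}$ and biases $\vartheta_t\in\mathbb R^d$ are arbitrary, and $\sigma:\mathbb R\to[-1,1]$ acts entrywise. The output is $H=\frac1n\mathbf 1^TM_K$.*

Compared with Magner (2021), this model bounds the features instead of the weights, includes self-connections, normalizes by $n$, and has noise in each layer. Our converse covers a much larger class.

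**Definition 2 (Protocol)** *In each round $t\le K$, a protocol chooses $X_t\in[-1,1]^{n\times d}$ as an arbitrary, possibly randomized, function of all earlier responses. It receives $Y_t=\bar AX_t+\eta Z_t$.*

Protocols may use vertex identifiers, unlimited memory, and exact global computation between convolutions.

For a simple graph $F$, let $t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\,dx$. The 2-core of $F$ is what remains after repeatedly deleting vertices of degree at most one.

**Definition 3 (Separation degree)** *The core degree of $F$ is the maximum degree of its 2-core, or $1$ if $F$ is a forest. The separation degree $\Delta(W_0,W_1)$ is the least core degree of a graph $F$ with $t(F,W_0)\ne t(F,W_1)$.*

The separation degree is finite exactly when the two graphons define different random graph models.

### 2.2. Main results

#### 2.2.1. The threshold

**Theorem 4 (Dimension–depth trade-off)** *Let $\Delta=\Delta(W_0,W_1)<\infty$ and $\epsilon>0$. There is a $d_0$ such that the following hold whenever $d\ge d_0$ and $s\le n^{1/d_0}$.*

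*(a) If $K\ge(1-\frac1\Delta+\epsilon)\frac{\log n}{\log s}$, then some noisy GCN with $\sigma=\sin$ and $M_0=0$ admits a test based on $H$ with error probability at most $\epsilon$. This remains true if each coordinate of $H$ is perturbed by at most $n^{-1/2}$.*

*(b) If $K\le(1-\frac1\Delta-\epsilon)\frac{\log n}{\log s}$, then for every protocol, every test based on $Y_1,\dots,Y_K$ has error probability at least $\frac12-\epsilon$.*

**Remark 5** *Fix $\eta$ and suppose $\Delta\ge2$. At a large constant depth $K$, and for large $n$, the least sufficient dimension is $n^{(1-1/\Delta\pm\epsilon)/K}$. At a large constant dimension, the theorem locates the required logarithmic depth. Once $d\ge d_0$, dimension and precision enter the threshold only through $s$, so quadrupling the dimension is worth one bit of precision.*

Here is the intuition for the exponent. A noise vector has correlation about $n^{-1/2}$ with an eigenfunction of the graphon, and each layer can multiply this by about $\sqrt s$. After $K$ layers, each vertex sees the eigenfunctions at amplitude $\rho\approx s^{K/2}/\sqrt n$. Their moments of order $j$ can be estimated when $n\rho^{2j}\gg1$, that is, when $s^K\gg n^{1-1/j}$. The next theorem connects these moments to core degrees.

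#### 2.2.2. The structure of the hierarchy

Let $T_b$ be the integral operator of $W_b$. For a rooted tree $\tau$, let $t^b_\tau(x)$ be its density in $W_b$ with the root fixed at $x$. Eigenfunctions always belong to nonzero eigenvalues and are defined pointwise by $\phi=\lambda^{-1}T_b\phi$. For orthonormal eigenfunctions of any kernel bounded by one, Bessel's inequality gives
$$\sum_a\lambda_a^2\phi_a(x)^2\le1. \tag{1}$$

**Theorem 6 (Spectral characterization)** *Let $k\ge2$. Then $\Delta(W_0,W_1)>k$ if and only if $T_0,T_1$ have the same nonzero eigenvalues $(\lambda_a)$, with multiplicity, and have corresponding orthonormal eigenfunctions for which the moments*
$$m^b(\tau;a_1,\dots,a_j)=\int t^b_\tau\,\phi^b_{a_1}\cdots\phi^b_{a_j}\,dx\qquad(0\le j\le k)$$
*do not depend on $b$.*

**Theorem 7 (Every threshold occurs)** *For each $\Delta\ge2$, there are two stochastic block models with constant degree function $1/2$ and separation degree $\Delta$.*

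For example, let $W=\frac12+\frac12\psi(x)\psi(y)$, where $\psi$ takes two values and has mean zero and a given variance. Detecting the two communities has threshold $s^K=n^{1/2}$. Distinguishing equal community sizes from given unequal sizes has threshold $s^K=n^{2/3}$.

#### 2.2.3. Random walk normalization and colorful graphs

In the colorful model of Magner (2021), vertex $i$ receives a color drawn from a distribution $C(x_i)$ on a fixed finite alphabet. For a graph $F$ with some vertices colored, include in its density the probability under $C(x_v)$ of each prescribed color. Define $\Delta$ using these partially colored graphs.

**Theorem 8 (Extensions)** *Theorem 4 also holds:*

*(i) with the random walk matrix $\hat A$ in place of $\bar A$, if both graphons have the same constant degree function $D>0$;*

*(ii) for colorful models, with $M_0$ encoding the colors and with the colors known to the protocol.*

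## 3. Conclusions

We determined, for every pair of graphons, how dimension, depth and precision combine in a noisy GCN. When $s^K=n^\theta$ with $0<\theta<1$ away from the thresholds, the network sees exactly the densities of graphs of core degree below $1/(1-\theta)$. No computation between convolutions improves on this. Sparse graphs, the critical windows, and the sharp depth at small constant dimension remain open.

## 4. Proofs

If no $d_0$ existed in Theorem 4, there would be a sequence of counterexamples with $d\to\infty$ and $s=n^{o(1)}$. We therefore work along such a sequence. Any number $J=O(\log n/\log s)$ of layers then satisfies $C^J=n^{o(1)}$ for every constant $C$. We write "whp" for "with probability $1-o(1)$". The proof of Theorem 4 uses Theorem 6, which is proved independently in Section 4.3.

Besides the Hoeffding and bounded differences inequalities, we use the following for $m\ge2$ (Rio, 2009; Boucheron et al., 2013).

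- **(I1)** Martingale differences satisfy $\|\sum\xi_j\|_{L^m}^2\le m\sum\|\xi_j\|_{L^m}^2$.
- **(I2)** Independent centered variables bounded by $M$, with total variance $v$, satisfy $\|\sum\xi_j\|_{L^m}\le C(\sqrt{mv}+mM)$.
- **(I3)** A convex 1-Lipschitz function $f$ of independent signs satisfies $\|f-\mathbb Ef\|_{L^m}\le C\sqrt m$.
- **(I4)** $\mathbb E_\pi\Phi\le \mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu \exp\Phi$.

### 4.1. Proof of Theorem 4(a)

Put $k=\Delta$. Fix $\theta<1$ with $1-1/k<\theta<1-1/k+\epsilon$, and let $J=\lfloor\theta\log n/\log s\rfloor$, which tends to infinity. We use $J+O(1)\le K$ layers. Any remaining layers come first and have zero parameters.

For vectors in $\mathbb R^n$, write $\langle u,v\rangle=\frac1n\sum u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Products of vectors are entrywise. Note that $\|\bar Au\|_\infty\le\|u\|$. For a fixed bounded function $f$, put $\hat f=(f(x_i))_i$. Under $W_b$, whp,
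$$\|\bar A\hat f-\widehat{T_bf}\|_\infty\le n^{-1/2}\log n,\qquad\langle\hat f,\mathbf 1\rangle=\textstyle\int f+o(1). \tag{2}$$

**Using the dimension** We describe a network with a constant number $w$ of features. Storing each feature in $\lfloor d/w\rfloor$ coordinates and averaging their messages reduces the noise level to $\eta'=\Theta(s^{-1/2})$.

Call a finite linear combination of sines of affine functions a trigonometric polynomial. These form an algebra. A layer can compute any fixed trigonometric polynomial of a vertex's messages and previous features, because the final linear combination can be left to the next weight matrices or to the test.

**Trees** For each rooted tree $\tau$ and each $\alpha>0$, a subnetwork of constant size computes a bounded vector $w_\tau$ with $\|w_\tau-\hat t^b_\tau\|\le\alpha$ whp, under either hypothesis.

To see this, write $t^b_\tau=\prod_iT_bt^b_{\tau_i}$, where the $\tau_i$ are the subtrees below the root. Approximate the product uniformly on the unit cube, within $\alpha/2$, by a trigonometric polynomial. This polynomial is Lipschitz. The claim follows from (2), from $\eta'\to0$, and from induction with a sufficiently small error for the $\tau_i$.

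If $k=1$, some tree has different densities in the two graphons, and we threshold $\langle w_\tau,\mathbf 1\rangle$. From now on, $k\ge2$.

**A finite obstruction** After possibly exchanging the hypotheses, there are $\lambda_*\in(0,1)$ and a finite set $\mathcal T$ of rooted trees with the following property. Let $\phi_1,\dots,\phi_r$ be orthonormal eigenfunctions of $T_0$ for all its eigenvalues $\lambda_a$ of modulus above $\lambda_*$. Then no orthonormal eigenfunctions of $T_1$ with these eigenvalues have the same moments for all $\tau\in\mathcal T$ and $j\le k$.

If the spectra differ, take $W_0$ to have the larger multiplicity of some nonzero eigenvalue. Otherwise the property follows from Theorem 6, since the choices of eigenbases form a compact product of orthogonal groups. We may assume that $\mathcal T$ contains the one-vertex tree, with $w_\tau=\mathbf 1$, and that neither operator has an eigenvalue $\pm\lambda_*$.

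Under $W_b$, the spectrum of $\bar A$ converges to that of $T_b$ (Lovász, 2012, Chapter 11). By (2), sampled eigenfunctions are approximate eigenvectors. Hence, whp, the eigenvalues of $\bar A$ of modulus above $\lambda_*$ match those of $T_b$ within $n^{-1/2+o(1)}$, and their spectral subspaces are within $o(1)$ of the sampled eigenspaces.

**Amplifying noise** Run $r$ copies, with independent noise, of the recursion
$$h_0=0,\qquad g_t=\bar Ah_{t-1}/\eta',\qquad h_t=\sin(g_t+Z_t),$$
where now $Z_t\in\mathbb R^n$. Write $h_t=e^{-1/2}\sin g_t+\zeta_t$. Given the graph and the past, the entries of $\zeta_t$ are independent, centered and bounded, with variance at most one. With $\beta=e^{-1/2}/\eta'$,
$$g_{t+1}=\beta\bar A(\sin g_t+\sqrt e\,\zeta_t). \tag{3}$$
Whp $\|\bar A\zeta_t\|_\infty\le n^{-1/2}\log n$ for all $t$, and so $\|g_{t+1}\|_\infty\le4\beta^tn^{-1/2}\log n$.

Put $\rho=\beta^J/\sqrt n=n^{(\theta-1)/2+o(1)}$, and let $v_q=g_{J+1+q}/(\beta^q\rho)$ for $0\le q\le r$. Unroll (3) and use $|\sin g-g|\le|g|^3$. For a small constant $c>0$, this gives, in the supremum norm,
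$$v_0=\sqrt{en}\sum_{t=1}^J\beta^{1-t}\bar A^{J-t+1}\zeta_t+O(n^{-2c}),\qquad v_{q+1}=\bar Av_q+O(n^{-2c}). \tag{4}$$

Call $u$ *admissible* if it is a linear combination of $v_0,\dots,v_{r-1}$ from the $r$ copies, with coefficients of modulus at most $n^{c/k}$. Let $u^+$ be the same combination with each $v_q$ replaced by $v_{q+1}$. Then $\|u^+-\bar Au\|_\infty=o(1)$.

We claim that under $W_0$, whp, each $\hat\phi_a$ is within $o(1)$ of an admissible vector. Let $\lambda=\lambda_a$, and let $p(z)=\prod(z-\lambda')$, over the distinct $\lambda'\ne\lambda$ among $\lambda_1,\dots,\lambda_r$. The matrices $p(\bar A)(\bar A/\lambda)^i$, for $i\le J$, have bounded operator norm, since the other eigenvalues above $\lambda_*$ in modulus contribute at most $n^{-1/2+o(1)}\lambda_*^{-J}=o(1)$. For $i=J-1$, the matrix is $p(\lambda)\Pi+o(1)$, where $\Pi$ projects onto the sampled $\lambda$-eigenspace.

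Apply $\lambda^{-J}p(\bar A)$ to (4). Since $\mathbb E\|\sqrt n\bar A\zeta_t\|^2\le1$ and $\beta\to\infty$, the terms with $t\ge2$ vanish in probability. Thus
$$\lambda^{-J}p(\bar A)v_0=\sqrt e\,\lambda^{-1}p(\lambda)\,\Pi\sqrt n\bar A\zeta_1+o_P(1).$$
For each $\phi_{a'}$ with eigenvalue $\lambda$, (2) gives $\sqrt n\langle\hat\phi_{a'},\bar A\zeta_1\rangle=\lambda\sqrt n\langle\hat\phi_{a'},\zeta_1\rangle+o_P(1)$. These coordinates converge to independent nondegenerate Gaussians, because $\zeta_1=\sin Z_1$ is independent of the sample. A square Gaussian matrix is almost surely invertible, so the copies span the eigenspace with coefficients $O_P(1)$. Since $|\lambda|^{-J}=n^{o(1)}$, the claim follows.

**Measuring moments** For each $g_{J+1+q}$ in each copy, use $k$ duplicate features to obtain $k$ further observations $g_{J+1+q}+Z$ with fresh noise. Store each as $\sin(\alpha_0(g_{J+1+q}+Z))$, and carry it forward through the self-connection $v\mapsto\sin v$.

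The last layer thus has access to probes $\psi(g+Z)$, where $\psi(z)$ is a fixed iterate of sine applied to $\alpha_0z$. For a small constant $\alpha_0$, we have $c_\psi=\mathbb E[Z\psi(Z)]>0$. By oddness and smoothness, $\mathbb E\psi(g+Z)=c_\psi g+O(|g|^3)$.

The last layer computes the products of each $w_\tau$, $\tau\in\mathcal T$, with $j\le k$ distinct probes. Condition on everything except the probe noises and apply Hoeffding's inequality. After rescaling, $H$ determines every $\langle w_\tau,v^{(1)}\cdots v^{(j)}\rangle$, with the $v^{(i)}$ among the $v_q$, up to an error
$$n^{o(1)}\big(\rho^2+n^{-1/2}\rho^{-k}\big)\le n^{-2c}.$$
Here we used $k(1-\theta)<1$ and decreased $c$ if necessary. An output perturbation of size $n^{-1/2}$ is absorbed in this bound.

**The test** Decide for $W_0$ if there are admissible $u_1,\dots,u_r$ for which the estimated values satisfy
$$|\langle u_a,u_{a'}\rangle-\delta_{aa'}|\le\alpha,\qquad\|u_a^+-\lambda_au_a\|^2\le\alpha^2,$$
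$$\Big|\Big\langle w_\tau,\prod_{i\le j}\frac{u^+_{a_i}}{\lambda_{a_i}}\Big\rangle-m^0(\tau;a_1,\dots,a_j)\Big|\le2\alpha\lambda_*^{-k}\qquad(\tau\in\mathcal T,\ j\le k).$$
All the estimates have error $o(1)$, uniformly over admissible vectors.

Under $W_0$, take $u_a$ within $o(1)$ of $\hat\phi_a$. Then $\|u_a^+/\lambda_a-\hat\phi_a\|_\infty=o(1)$, and $|\phi_a|\le1/\lambda_*$ by (1). So the conditions hold whp.

Under $W_1$, suppose that the conditions hold. For small $\alpha$, the first two conditions and the spectral gaps give orthonormal eigenfunctions $\phi'_a$ of $T_1$, with eigenvalues $\lambda_a$, such that $\|u_a-\hat\phi'_a\|=O(\alpha)$. Then $\|u_a^+/\lambda_a-\hat\phi_a'\|_\infty=O(\alpha)$. The third condition now says that the moments of the $\phi'_a$ are within $O(\alpha)$ of $m^0$, with constants independent of $\alpha$. Such systems $(\phi'_a)$ form a compact, possibly empty, set containing no exact match. This is a contradiction for small $\alpha$. ∎

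### 4.2. Proof of Theorem 4(b)

We may assume that $\Delta\ge2$ and that the protocol is deterministic. Put $k=\Delta-1$ and $\theta=1-1/\Delta-\epsilon$. Then
$$s^K\le n^\theta,\qquad(k+1)(1-\theta)>1,\qquad K\le\log n.$$
We show that the laws of the responses under the two hypotheses are at total variation distance $o(1)$.

**Removing what trees can see** Call $c_b(x)=(t^b_\tau(x))_\tau$ the *type* of $x$. Let $\mu^b_c$ be the conditional law of $x$ given its type.

**Lemma 9** *The types have the same law under both hypotheses, and*
$$W_b(x,y)=\overline W(c_b(x),c_b(y))+V_b(x,y).$$
*Here $\overline W$ does not depend on $b$, $|V_b|\le1$, and $\int V_b(x,y)\mu_c^b(dy)=0$ for almost all $(x,c)$.*

*If $k\ge2$, then $V_0,V_1$ have the same nonzero eigenvalues. They have orthonormal eigenfunctions $\phi_a^b$ that, for almost every $c$, are centered under $\mu_c^b$ and have the same joint moments of order at most $k$.*

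*Proof.* Gluing trees at their roots shows that every monomial in the $t_\tau^b$ is again a rooted tree density. So the two type laws have the same moments, and they coincide. The conditional expectation of $W_b$ given both types is determined by the integrals $\iint t_\tau^b(x)W_b(x,y)t^b_{\tau'}(y)$. These are tree densities, so this conditional expectation is a common function $\overline W$.

The space $\mathcal C_b$ of square-integrable functions of the type is the closed span of the $t^b_\tau$, and it is $T_b$-invariant. Hence the operator of $V_b$ vanishes on $\mathcal C_b$ and equals $T_b$ on $\mathcal C_b^\perp$. This gives the centering.

For $k\ge2$, the isometry $\phi_a^0\mapsto\phi_a^1$ of Theorem 6 preserves inner products with each $t_\tau$. It therefore matches the parts of the eigenspaces lying in $\mathcal C_0^\perp$ and $\mathcal C_1^\perp$. Choose matching bases of these parts. Their moments agree against every monomial in the type, and hence agree conditionally on the type. ∎

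We reveal the types $c_1,\dots,c_n$ to the protocol. Omitting $b$, write $\mu_i=\mu_{c_i}$ and $\mathbf V=(V(x_i,x_j)1_{i\ne j})_{ij}$. Given the types, the $x_i\sim\mu_i$ are independent.

**Lemma 10 (Invisible matrices)** *Let $E$ be a bounded random matrix such that $\|\sum a_{ij}E_{ij}\|_{L^m}\le Cm|a|$ for all fixed matrices $a$ and all $m\ge2$. Run a protocol with responses $EX_t/(\eta n)+Z_t$, and put $\mathcal E=\sum_t\mathbb E|EX_t/(\eta n)|^2$. If $Ks(1+\mathcal E)^2/n\to0$, then the responses are within total variation distance $o(1)$ of pure noise.*

*Proof.* Realize round $t$ as the increment over $(t-1,t]$ of a Brownian motion with drift $\alpha_u=EX_t/(\eta n)$. Let $I_u$ be the divergence of the posterior law of $E$ at time $u$ from its prior. This is a nonnegative submartingale. Its mean is the mutual information, so Girsanov's theorem gives
$$\mathbb EI_u\le\tfrac12\,\mathbb E\int_0^u|\alpha|^2. \tag{5}$$
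By Doob's inequality, $\sup_uI_u=O_P(1+\mathcal E)$.

Linear forms in $E$ are subexponential, so (I4) bounds the posterior mean by $|\hat E_u|\le C(1+I_u)$. The posterior drift $\hat\alpha_u=\hat E_uX_t/(\eta n)$ therefore satisfies $\int|\hat\alpha|^2=O_P(Ks(1+\mathcal E)^2/n)=o_P(1)$.

By the innovations theorem (Liptser and Shiryaev, 2001, Chapter 7), the observation has density $\exp(\int\hat\alpha\cdot d\hat B+\frac12\int|\hat\alpha|^2)$ relative to Wiener measure, where $\hat B$ is a Brownian motion under the observation law. This density tends to one in probability under that law, which proves the lemma. ∎

Apply the lemma conditionally on $x=(x_i)$, with $E=A-\mathbb E[A\mid x]$, after subtracting the known drift. The moment condition follows from (I1). Also $\mathbb E\|E\|_{op}^2=O(n)$, so $\mathcal E=O(Ks)$. We may thus replace $A$ by $\mathbb E[A\mid x]$. The contribution of $\overline W$ is known to the protocol, so it remains to study the responses
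$$\mathbf VX_t/(\eta n)+Z_t. \tag{6}$$

**The case $k=1$** Condition on the types. For fixed $X$, the quantity $|\mathbf VX|^2/(n^2d)$ is an average of terms $(\sum_j\mathbf V_{ij}X_{jl})^2/n$. Hoeffding's inequality given $x_i$, followed by Jensen's inequality, gives $\mathbb E\exp(|\mathbf VX|^2/(Cn^2d))\le2$.

Let $\mathcal E_t$ be the quantity $\mathcal E$ for the first $t$ rounds of (6). By (I4) and (5), $\mathcal E_t\le\mathcal E_{t-1}+Cs(1+\mathcal E_{t-1})$. So for every $k$,
$$\mathcal E_K\le n^{\theta+o(1)}. \tag{7}$$
Two applications of (I1), first in the larger index and then in the smaller, show that $\mathbf V$ satisfies the moment condition of Lemma 10. If $k=1$, then $\theta<1/2$, so (6) is close to pure noise under both hypotheses. This settles the case.

**An auxiliary experiment** From now on, $k\ge2$. Rescale so that the rows $X_{t,j}$ of the queries have norm at most $2\sqrt s$, and vertex $i$ receives
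$$F_{t,i}+N(0,2I_d),\qquad F_{t,i}=\frac1n\sum_{j\ne i}V(x_i,x_j)X_{t,j}. \tag{8}$$
Put
$$\Lambda=s\log n,\quad\gamma=\frac1{\Lambda\sqrt n},\quad q=\lceil6\Lambda^6\log n\rceil,\quad\rho_t=n^{-1/2+\delta}(40\sqrt s)^t,\quad\rho=\rho_K.$$
Choose the constant $\delta>0$ so small that $\rho^{k+1}\le n^{-1/2-\delta}$. Note that $\Lambda$ and $q$ are $n^{o(1)}$.

Let $\lambda_1,\dots,\lambda_R$ be the eigenvalues of $V$ of modulus above $\Lambda^{-2}$. Write $\phi=(\phi_1,\dots,\phi_R)$ and $\kappa=V-\sum_{a\le R}\lambda_a\phi_a\otimes\phi_a$. By (1),
$$R\le\Lambda^4,\qquad|\phi|\le\Lambda^2,\qquad|\kappa|\le2\Lambda^2,\qquad t(C_4,\kappa)=\sum_{a>R}\lambda_a^4\le\Lambda^{-4}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. The cutoff $\chi_\varrho(v)=v\,\chi(|v|^2/\varrho^2)$ has its first three derivatives bounded, uniformly in $\varrho\ge1$ and in the dimension.

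Let $\Gamma$ be the standard Gaussian law conditioned on the cube $[-\log n,\log n]^d$. Put $\ell(a,y)=\exp(a\cdot y)/\int \exp(a\cdot y')\,\Gamma(dy')$. Then $\ell(a,\cdot)\Gamma$ is $N(a,I_d)$ conditioned on the cube. Direct differentiation gives the following.

> **(T)** For $y_1,\dots,y_t$ in the cube, the function $\mathcal L(a)=\prod_{l\le t}\ell(a_l,y_l)$ has $\mathcal L(0)=1$ and $\nabla\mathcal L(0)=(y_l)_l$. On $\{\max_l|a_l|\le2\rho\}$, its derivatives of order at most $k+1$ are bounded by $n^{o(1)}$.

We define an experiment $\mathsf P$. Its transcript consists of the types and of outputs $(e_t,z_t,y_t)$ for $t\le K$. The transcript determines *fields* $f_{t,j}:[0,1]\to\mathbb R^d$, and with them
$$L_{t,j}(x)=\prod_{l\le t}\ell(f_{l,j}(x),y_{l,j}),\qquad D_{t,j}=\int L_{t,j}\,d\mu_j,\qquad\pi_{t,j}=\frac{L_{t,j}}{D_{t,j}}\mu_j.$$
A measure in place of an argument denotes integration. In round $t$, write $\pi_j=\pi_{t-1,j}$ and proceed as follows.

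1. Form
$$u_t=\frac1n\sum_j(\phi(x_j)-\phi(\pi_j))X_{t,j}^T,\qquad r_{t,i}=\frac1n\sum_{j\ne i}(\kappa(x_i,x_j)-\kappa(x_i,\pi_j))X_{t,j}.$$
2. Output $e_t=\chi_n(u_t/\gamma)+\xi_t\in\mathbb R^{R\times d}$ and $z_t=\chi_{\Lambda^3}(r_t)+\xi'_t\in\mathbb R^{n\times d}$, where $\xi_t,\xi_t'$ are fresh standard Gaussians.
3. Set
$$f_{t,i}(x)=\frac1n\sum_{j\ne i}V(x,\pi_j)X_{t,j}+\gamma\sum_{a\le R}\lambda_a\phi_a(x)e_{t,a}. \tag{9}$$
If $\|f_{t,i}\|_{L^\infty(\mu_i)}>\rho_t$, *reset* $f_{t,i}$ to zero.
4. Output independent $y_{t,i}\sim\ell(f_{t,i}(x_i),\cdot)\Gamma$, and give $y_t+z_t$ to the protocol.

The *reference version* $\mathsf Q$ instead draws $e_t\sim N(0,n^2I)$ and $z_t\sim N(0,I)$ afresh. Under $\mathsf Q$ the likelihood factorizes over vertices. So, given the transcript through round $t$, the $x_j$ are independent with laws $\pi_{t,j}$. The next lemma lets us exploit this independence despite adaptivity.

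**Lemma 11 (Transfer)** *Let $\mathsf P'$ be an experiment in which $e_t,z_t$, given the hidden variables and the past, are Gaussian with identity covariance and with means of norm at most $2n$ and $2\Lambda^3$. Let $\mathsf Q'$ be its reference version. Then for every random variable $\Phi$ and every $m\ge1$,*
$$\|\Phi\|_{L^m(\mathsf P')}\le3\|\Phi\|_{L^{qm}(\mathsf Q')}.$$

*Proof.* Each $e_t$ contributes a factor at most $e^3n^{Rd}\le\exp(\Lambda^6)$ to $d\mathsf P'/d\mathsf Q'$. The product of the factors from the $z_t$ has second moment at most $\exp(4K\Lambda^6)$. So the density has $L^2(\mathsf Q')$ norm at most $\exp(3K\Lambda^6)$. By interpolation with $L^1$, its $L^{q/(q-1)}$ norm is at most $\exp(6K\Lambda^6/q)\le3$. Now apply Hölder's inequality. ∎

We record one consequence.

> **(A)** Let $g_1,\dots,g_n$ be $\mathbb R^d$-valued functions, determined by the transcript before $y_l$, with $\|g_j\|_{L^2(\mu_j)}\le1$. Then $\frac1n\sum_j\|g_j\cdot y_{l,j}\|_{L^2(\mu_j)}\le2$, except with $\mathsf P$-probability $\exp(-n^{1-o(1)})$. The norms may use the measures $\mu_j$ of either hypothesis.

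Indeed, under $\mathsf Q$ the $y_{l,j}$ are conditionally independent, with densities at most $2$ relative to $\Gamma$ by (T). Each term thus has mean at most $\sqrt2$ and is bounded by $\sqrt d\log n$. Hoeffding's inequality and Lemma 11 give (A).

**Lemma 12 (Simulation)** *Under $\mathsf P$, whp, no cutoff changes its argument, no field is reset, and $|e_t|\le n^\delta$ for all $t$. The types and responses $y_t+z_t$ are within total variation distance $o(1)$ of the types and responses (8).*

*Proof.* By (I1) under $\mathsf Q$ and Lemma 11, $\|u_t/\gamma\|_{L^2(\mathsf P)}\le n^{o(1)}$. This handles the first cutoff and the bound on $e_t$.

For $r_t$, work under $\mathsf Q$, conditionally on the past transcript. Let $I\subseteq[n]$ be uniformly random. Then $r_t$ is four times the average over $I$ of its part with $i\in I$ and $j\notin I$. Given $I$ and $(x_i)_{i\in I}$, that part is a sum over $j$ of independent centered terms. Symmetrize with independent signs $\varepsilon_j$, and then restore the omitted rows and columns, which can only increase moments. With $\boldsymbol\kappa=(\kappa(x_i,x_j)1_{i\ne j})_{ij}$ and $m=4q$, we obtain
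$$\|r_t\|_{L^m(\mathsf Q)}\le\frac8n\big\|\boldsymbol\kappa\,\mathrm{diag}(\varepsilon)X_t\big\|_{L^m}\le\frac{C\sqrt s}n\Big\||\boldsymbol\kappa|+\sqrt m\,\|\boldsymbol\kappa\|_{op}\Big\|_{L^m},$$
where the last step is (I3).

The right side depends only on $x$, whose coordinates are unconditionally independent and uniform. We have $|\boldsymbol\kappa|\le2n\Lambda^2$. Moreover, $n^{-4}\operatorname{tr}\boldsymbol\kappa^4$ has mean at most $\Lambda^{-4}+O(\Lambda^8/n)$ and has bounded differences $O(\Lambda^8/n)$. So $\|\boldsymbol\kappa\|_{op}\le2n/\Lambda$, except with probability $\exp(-n^{1-o(1)})$. Lemma 11 now gives $\|r_t\|_{L^4(\mathsf P)}=O(\Lambda^{5/2})$. Hence $\mathsf P(\max_t|r_t|>\Lambda^3)=O(K/\Lambda^2)=o(1)$.

Next consider resets. By the centering of $V$ and by (T), for $i\ne j$ and $\mu_i$-almost every $x$,
$$|V(x,\pi_{t-1,j})|\le2\|L_{t-1,j}-1\|_{L^2(\mu_j)}\le2\sum_{l<t}\|f_{l,j}\cdot y_{l,j}\|_{L^2(\mu_j)}+n^{o(1)}\rho_{t-1}^2.$$
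By (A), the first term of (9) is at most $18\sqrt s\,\rho_{t-1}\le\rho_t/2$. By (1), the second is at most $\gamma|e_t|\le\rho_t/2$. So whp no reset occurs.

We may therefore remove the cutoffs, the resets, and the conditioning of $y_{t,i}$ on the cube, at total variation cost $o(1)$. In the resulting experiment,
$$f_{t,i}(x_i)+r_{t,i}-F_{t,i}=\sum_{a\le R}\lambda_a\phi_a(x_i)\Big(\gamma\xi_{t,a}+\frac{\phi_a(x_i)-\phi_a(\pi_i)}nX_{t,i}\Big).$$
Now change the mean of $z_{t,i}$, drawn after $e_t$, to $F_{t,i}-f_{t,i}(x_i)$. By the chain rule, this costs divergence at most $Kn(\gamma^2d+n^{-2+o(1)})=o(1)$. After the change, $y_t+z_t$ has exactly the law (8). ∎

**Separating senders from receivers** Define the *ghost experiment* $\mathsf G$ as follows. Its hidden variables are independent $\tilde x_j\sim\mu_j$. Step 1 uses
$$\tilde u_t=\frac1n\sum_j\phi(\tilde x_j)X_{t,j}^T,\qquad\tilde r_{t,i}=\frac1n\sum_{j\ne i}\kappa(\tilde x_i,\tilde x_j)X_{t,j}.$$
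Step 4 draws the $y_{t,j}$ independently, with densities $D_{t,j}/D_{t-1,j}$ relative to $\Gamma$. These densities depend only on the transcript.

**Lemma 13** *The transcripts of $\mathsf P$ and $\mathsf G$ are at total variation distance $o(1)$.*

*Proof.* Put $p=\sqrt\rho$ and $L'_{t,j}=1+(L_{t,j}-1)/p$. By (T) and the reset rule, $L'_{t,j}\in[\frac12,\frac32]$.

Give each vertex independent variables $\tilde x_j,x'_j\sim\mu_j$ and $S_j\sim\mathrm{Bernoulli}(p)$.

- If $S_j=0$, set $x_j=\tilde x_j$ and draw every $y_{t,j}$ from $\Gamma$.
- If $S_j=1$, set $x_j=x_j'$ and draw $y_{t,j}$ with density $L'_{t,j}(x_j)/L'_{t-1,j}(x_j)$ relative to $\Gamma$.

The latter is a probability density, because $L_{t,j}$ integrates over $y_{t,j}$ to $L_{t-1,j}$.

Given $x_j$, averaging the likelihood of vertex $j$ over $S_j$ gives $1-p+pL'_{t,j}(x_j)=L_{t,j}(x_j)$. So using $(u_t,r_t)$ in step 2 realizes $\mathsf P$. Given $\tilde x_j$, averaging over $(S_j,x'_j)$ gives $D_{t,j}$. So using $(\tilde u_t,\tilde r_t)$ realizes $\mathsf G$. On this common space, the chain rule gives
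$$\mathrm{KL}(\mathsf P\|\mathsf G)\le C\sum_t\mathbb E_{\mathsf P}\big[\gamma^{-2}|u_t-\tilde u_t|^2+|r_t-\tilde r_t|^2\big]. \tag{10}$$

In the reference version, the triples $(\tilde x_j,x'_j,S_j)$ are independent given the past transcript. Conditionally, $x_j\sim\pi_j$, $\tilde x_j\sim\mu_j$, and $\Pr(S_j=1)\le2p$. The following bounds hold in $L^m$ for every $m=n^{o(1)}$.

The summands of $u_t-\tilde u_t$ are centered versions of $(\phi(x_j)-\phi(\tilde x_j))X_{t,j}^T/n$, which vanish unless $S_j=1$. Since $p\ge n^{-1/4}$, (I2) bounds their sum by $n^{o(1)}\sqrt{p/n}$. Similarly,
$$r_{t,i}-\tilde r_{t,i}=\frac1n\sum_{j\ne i}\big(\kappa(x_i,x_j)-\kappa(x_i,\tilde x_j)-\kappa(x_i,\pi_j)\big)X_{t,j}+\frac{S_i}n\sum_{j\ne i}\big(\kappa(x_i,\tilde x_j)-\kappa(\tilde x_i,\tilde x_j)\big)X_{t,j}.$$
Condition also on the triple of $i$. The first term is at most $n^{o(1)}\sqrt{p/n}$, as before. The second is at most $n^{-1/2+o(1)}$, and so is its maximum over $i$, as one sees by taking $m\ge\log n$. It is nonzero for at most $\sum_iS_i$ indices, and $\|\sum_iS_i\|_{L^m}=O(pn)$.

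By Lemma 11, (10) is at most $n^{o(1)}p=o(1)$. ∎

**Making the ghosts Gaussian** Let $g_j$ be independent isonormal Gaussian processes on $L^2(\mu_j)$. Interpret $\phi_a(g_j)$ as $g_j(\phi_a)$ and $\kappa(x,g_j)$ as $g_j(\kappa(x,\cdot))$. Interpret $\kappa(g_i,g_j)$ as the iterated Gaussian integral. Let $\mathsf G^*$ be $\mathsf G$ with every $\tilde x_j$ replaced by $g_j$.

**Lemma 14** *The transcripts of $\mathsf G$ and $\mathsf G^*$ are at total variation distance $o(1)$.*

*Proof.* Replace the ghosts one at a time, writing $\zeta_i$ for the current ghost at $i$. Ghost $j$ enters only through
$$\omega=\big(\phi(\zeta_j),(\kappa(\zeta_i,\zeta_j))_{i\ne j}\big).$$
Given the types and the other ghosts, $\omega$ is centered and has the same covariance for $\zeta_j=\tilde x_j$ as for $\zeta_j=g_j$.

Write $(\tilde u_t/\gamma,\tilde r_t)=v_t+w_t$, where $w_t$ collects the terms involving $\zeta_j$. For a fixed transcript, $w_t$ is linear in $\omega$. For $\alpha\in[0,1]$, use $v_t+\alpha w_t$ in step 2, and let $p_\alpha$ be the density of the transcript given the ghosts and types. At $\alpha=0$, the quantities $p_0,p_0',p_0''$ are constant, linear and quadratic in $\omega$. Their averages therefore agree for the two choices of $\zeta_j$. By Taylor's theorem, it suffices to bound $\mathbb E_\alpha|p'''_\alpha/p_\alpha|$ for both choices.

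Let $o_t(\alpha)$ be the mean of $(e_t,z_t)$ after the cutoffs, so that $|o_t^{(l)}|\le C|w_t|^l$ for $1\le l\le3$. Let $N_t=(e_t,z_t)-o_t(\alpha)$, which is conditionally standard Gaussian. For $\Xi=\log p_\alpha$,
$$\Xi'=\sum_t N_t\cdot o_t',\qquad\Xi''=\sum_t(N_t\cdot o_t''-|o_t'|^2),\qquad\Xi'''=\sum_t(N_t\cdot o_t'''-3o_t'\cdot o_t'').$$
Since $p'''_\alpha/p_\alpha=\Xi'''+3\Xi'\Xi''+\Xi'^3$, we get
$$\mathbb E_\alpha|p_\alpha'''/p_\alpha|\le CK^3\max_t\mathbb E_\alpha|w_t|^3.$$

In the reference version, the ghosts are independent of the transcript given the types. By Gaussian hypercontractivity, the entries of $\omega$ have $L^m$ norm at most $2m\Lambda^2$. For $m=3q$, each of the three parts of $w_t$ thus has $L^m$ norm at most $n^{-1/2+o(1)}$:

- the part $\phi(\zeta_j)X_{t,j}^T/(n\gamma)$;
- the rows $\kappa(\zeta_i,\zeta_j)X_{t,j}/n$, for $i\ne j$, taken together;
- the row $\frac1n\sum_{i\ne j}\kappa(\zeta_j,\zeta_i)X_{t,i}$, by (I1).

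By Lemma 11, each replacement costs $n^{-3/2+o(1)}$. There are $n$ replacements. ∎

**Comparing the hypotheses** We now restore the index $b$.

**Lemma 15** *The transcripts of $\mathsf G_0^*$ and $\mathsf G_1^*$ are at total variation distance $o(1)$.*

*Proof.* The spectral expansions of $V_0$ and $V_1$ converge in $L^2$. Along a common subsequence, they therefore converge in $L^2(\mu^b_i\otimes\mu^b_j)$ for $i\ne j$ and almost all types. Fix such types.

The second moments in Lemma 9 show that the array $(\phi^b(g_j),\kappa_b(g_i,g_j))_{i\ne j}$ has the same law for both $b$. Regard it as a common hidden variable. The two experiments then differ only in the densities $D^b_{t,j}/D^b_{t-1,j}$. We compare these along one and the same transcript.

Let $\mathcal H_j^b$ be the closed span of all the $\phi_a^b$ in $L^2(\mu_j^b)$. Its elements are centered. The map $\phi_a^0\mapsto\phi_a^1$ extends to an isometry $U_j$ from $\mathcal H_j^0$ onto $\mathcal H_j^1$. For $\psi_1,\dots,\psi_m\in\mathcal H_j^0$ with $m\le k$,
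$$\int\psi_1\cdots\psi_m\,d\mu_j^0=\int(U_j\psi_1)\cdots(U_j\psi_m)\,d\mu_j^1, \tag{11}$$
provided that $\psi_1,\dots,\psi_{m-1}$ and their images are bounded. For finite combinations of eigenfunctions, this is Lemma 9. The general case follows by taking $L^2$ limits in $\psi_1$, then in $\psi_2$, and so on.

Let $h^b_{t,j}$ be the projection of $L^b_{t,j}/D^b_{t,j}$ onto $\mathcal H_j^b$, and define
$$\varepsilon_t=\frac{2\sqrt s}n\sum_j\|U_jh^0_{t-1,j}-h^1_{t-1,j}\|_2 .$$
In particular, $\varepsilon_1=0$. The operator $V^b_{ij}:L^2(\mu_j^b)\to L^\infty(\mu_i^b)$ with kernel $V_b$ has norm at most one. By the spectral expansion, it vanishes on $(\mathcal H^b_j)^\perp$, maps into $\mathcal H_i^b$, and satisfies $U_iV_{ij}^0=V^1_{ij}U_j$ on $\mathcal H_j^0$. Put $\bar f_{t,i}=U_if^0_{t,i}$. In the absence of resets, (9) gives
$$\|\bar f_{t,i}-f^1_{t,i}\|_{L^\infty(\mu^1_i)}\le\varepsilon_t .$$

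Suppose that no reset has occurred through round $t$, and that $\varepsilon_l\le\rho_l$ for $l\le t$. Put $\Sigma_t=\sum_{l\le t}\varepsilon_l$, fix a vertex $j$, and omit it from the notation. Expand $\mathcal L$ to orders $k$ and $k-1$, using (T), and apply (11). For every unit vector $\psi\in\mathcal H^0$,
$$\int\mathcal L(f^0)\,d\mu^0-\int\mathcal L(\bar f)\,d\mu^1=O(n^{o(1)}\rho_t^{k+1}),$$
$$\int\psi\,\mathcal L(f^0)\,d\mu^0-\int(U\psi)\,\mathcal L(\bar f)\,d\mu^1=O(n^{o(1)}\rho_t^k).$$
Also by (T), pointwise,
$$\mathcal L(\bar f)-\mathcal L(f^1)=\sum_{l\le t}(\bar f_l-f_l^1)\cdot y_l+O(n^{o(1)}\rho_t\Sigma_t),$$
and the sum on the right has $\mu^1$-mean zero. Hence, for a deterministic $N=n^{o(1)}$,
$$|D^0_{t,j}-D^1_{t,j}|\le N(\rho_t^{k+1}+\rho_t\Sigma_t), \tag{12}$$
$$\|U_jh^0_{t,j}-h^1_{t,j}\|_2\le2\sum_{l\le t}\|(\bar f_{l,j}-f^1_{l,j})\cdot y_{l,j}\|_2+N(\rho_t^k+\rho_t\Sigma_t). \tag{13}$$
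These bounds hold for every value of $y_{t,j}$ in the cube.

Let $\mathcal A_t$ be the event that, for all $l\le t$, neither hypothesis resets a field in round $l$, and $\varepsilon_l\le N\rho^{k-1}\rho_l$. This event is determined before $y_t$ is drawn. Since $k\ge2$, it implies $\varepsilon_l\le\rho_l$.

We claim that $\mathcal A_K$ holds whp under $\mathsf P_0$. The argument against resets in Lemma 12 used only (A) and $|e_t|\le n^\delta$, so it applies to the fields of both hypotheses. Next, average (13) over $j$, and apply (A) to $(\bar f_{l,j}-f^1_{l,j})/\varepsilon_l$, taken to be zero off $\mathcal A_l$ or when $\varepsilon_l=0$. On $\mathcal A_t$, this gives
$$\varepsilon_{t+1}\le2\sqrt s\,(5\Sigma_t+N\rho_t^k)\le22\sqrt s\,N\rho^{k-1}\rho_t\le N\rho^{k-1}\rho_{t+1}.$$
The claim follows by induction. By Lemmas 13 and 14, $\mathcal A_K$ also holds whp under $\mathsf G_0^*$.

On $\mathcal A_t$, (12) shows that the two densities of $y_{t,j}$ differ by at most $n^{o(1)}\rho^{k+1}$. Both are at least $1/2$. Let $\mathsf G'$ draw $y_t$ according to hypothesis 1 on $\mathcal A_t$, and according to hypothesis 0 otherwise. Bounding each conditional divergence by the chi-square divergence gives
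$$\mathrm{KL}(\mathsf G_0^*\|\mathsf G')\le Kn\cdot n^{o(1)}\rho^{2k+2}\le n^{-2\delta+o(1)}.$$
Thus $\mathcal A_K$ holds whp under $\mathsf G'$. On this event, $\mathsf G'$ and $\mathsf G_1^*$ coincide. ∎

Lemmas 12–15 and the triangle inequality complete the proof of Theorem 4(b). ∎

### 4.3. Proof of Theorem 6

**Equal moments imply equal densities** Let $F$ be connected, with core degree at most $k$. If $F$ is a tree, use the moments with $j=0$. Otherwise, integrate out the pendant trees. This leaves an integral over the 2-core, with a factor $t_\tau$ at each vertex.

Replace $W_b$ by a finite spectral truncation on one edge at a time. At each step the other factors are bounded, and the truncations converge in $L^2$. So $t(F,W_b)$ is an iterated limit of polynomials in the eigenvalues and the moments of order at most $k$. These do not depend on $b$.

**Equal densities imply equal moments** The cycle densities $\sum_a\lambda_a^j$, for $j\ge3$, determine the nonzero spectrum. Fix eigenbases. We seek a change of basis in the compact group $\prod_\lambda O(E_\lambda)$, where $E_\lambda$ is the $\lambda$-eigenspace. Each moment equation defines a closed subset of this group. It therefore suffices to treat finitely many eigenspaces and trees.

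The moments then form a finite list of tensors. Polynomial invariants separate the orbits of a compact group. By the first fundamental theorem for orthogonal groups (Weyl, 1939), these invariants are spanned by complete contractions that pair indices in the same eigenspace. Such a contraction has the form
$$\int\prod_vt^b_{\tau_v}(x_v)\prod_{e=uv}P^b_{\lambda_e}(x_u,x_v)\,dx. \tag{14}$$
Here the products run over a multigraph of maximum degree at most $k$, with loops allowed, and $P^b_\lambda$ is the kernel of the projection onto $E_\lambda$.

Approximate $\lambda^{-2}1_{\{\lambda\}}$ uniformly on the common spectrum by polynomials $p$ with $p(0)=0$. Then $\langle W_b(x,\cdot),p(T_b)W_b(y,\cdot)\rangle_{L^2}$ converges to $P_\lambda^b(x,y)$ uniformly, including on the diagonal. Each approximant is a combination of kernels of paths with at least three edges.

Thus (14) is a limit of linear combinations of densities of simple graphs, with coefficients independent of $b$. These graphs are subdivisions of the multigraph with trees attached, so their core degree is at most $k$. All the invariants therefore agree, and the two lists of tensors lie in the same orbit. ∎

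### 4.4. Proof of Theorem 7

Take a mean-zero distribution with positive mass on $\Delta+1$ points of $[-\frac12,\frac12]$. By the Vandermonde determinant, some signed measure on these points annihilates $1,z,\dots,z^{\Delta-1}$ but not $z^\Delta$. Adding a small multiple of it, with a suitable sign, gives a second distribution. The moments $m_j^b$ of the two distributions agree for $j<\Delta$, while $(m_\Delta^0)^2\ne(m_\Delta^1)^2$.

Let $\psi_b$ be step functions with these laws, and put $W_b=\frac12+\frac12\psi_b\otimes\psi_b$. Then
$$t(F,W_b)=2^{-|E(F)|}\sum_{E'\subseteq E(F)}\prod_vm^b_{\deg_{E'}(v)}.$$
Since $m_1^b=0$, only subsets of the 2-core contribute. So the densities agree whenever the core degree is below $\Delta$. For $F=K_{2,\Delta}$, all terms agree except that of $E'=E(F)$. That term is $(m^b_\Delta)^2(m^b_2)^\Delta$, and it differs. ∎

### 4.5. Proof of Theorem 8

**(i)** Whp, $\hat A=(I+\Upsilon)\bar A/D$, where $\Upsilon$ is diagonal with entries $O(n^{-1/2}\log n)$.

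For achievability, multiply the message weights by $D$. The functions $t_\tau$ are known constants. The extra factor $I+\Upsilon$ in (3) adds only $n^{-1/2+o(1)}$ to the errors in (4), so the proof goes through.

For the converse, $\hat A\mathbf 1=\mathbf 1$ lets us center the columns of each query. Call the centered queries $X'_t$. Consider first the responses $\bar AX_t'/D+\eta Z_t$. They come from a protocol with noise level $\eta D/2$. This changes $s$ by a constant factor, so Theorem 4(b) applies.

Here $\overline W=D$ and $\mathbf 1^TX_t'=0$. Lemma 10 was applied conditionally on $x$, so removing the edge noise changes the joint law of $x$ and the responses by $o(1)$. Thus (7) and $\|A-\mathbb E[A\mid x]\|_{op}=O_P(\sqrt n)$ give $\sum_t|\bar AX'_t|^2\le n^{\theta+o(1)}$ whp. Consequently, whp,
$$\eta^{-2}\sum_t|(\hat A-\bar A/D)X'_t|^2\le n^{\theta-1+o(1)}.$$
Given the graph, the log-likelihood ratio between the two normalizations therefore tends to zero in probability. So their responses are at total variation distance $o(1)$.

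**(ii)** Enlarge the latent variable by an independent uniform number, so that the color is a function of it. Use partially colored rooted trees throughout. A product of their densities is another such density or zero, and $T_b$ maps each of them to another. Hence Theorem 6 and Lemma 9 hold with the same proofs. The types now determine the colors, so the converse is unchanged.

For achievability, put the color indicators in $M_0$, and preserve them through the self-connection $v\mapsto\sin(\pi v/2)$. The tree subnetworks multiply by these indicators where required. ∎
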